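# Sequence independent lifting for mixed knapsack problems with one superadditive function per GUB constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Angulo, Espinoza and Palma lifted generalized flow cover inequalities for the semi-continuous knapsack set with generalized upper bound (GUB) constraints and non-negative coefficients, using a lower bound on the lifting function. We extend their result to coefficients of any sign, and to inequalities in which each GUB has its own arbitrary non-negative superadditive function, preceded by a common linear piece. The key fact is that functions of this shape are closed under infimal convolution. For a subclass of staircase functions, which includes their bound, we give a closed form and prove that the resulting family of lifting functions is non-dominated. For non-negative data, and covers in which some weight exceeds the excess, we characterize when exact lifting is sequence independent for every choice of variables to be lifted. The condition can be tested in quadratic time. Finally, we construct sets with facets that admit exact sequence independent lifting but are not liftings of any generalized flow cover inequality.

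**Keywords** Knapsack problem · Sequence independent lifting · Generalized upper bounds · Infimal convolution

**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

A knapsack constraint limits the total load of several activities. In many models each activity is either switched off or run within one of several intervals. This gives the semi-continuous knapsack problem with generalized upper bound constraints (SCKPGUB). It arises, for example, when the costs of generating units are modeled by piecewise linear functions.

Angulo, Espinoza and Palma [1] derived cuts for this set from generalized flow cover (GFC) inequalities. For non-negative data, they showed that an explicit lower bound $\tilde f$ on the multidimensional lifting function allows all remaining variables to be lifted independently. They gave a sufficient condition for $\tilde f$ to be exact, and asked whether negative coefficients can be handled.

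In this paper we strengthen their result in four ways.

1. Sequence independent lifting remains valid when each GUB has an arbitrary non-negative superadditive function, placed after a linear piece whose length is the excess of the cover (Theorem 1). The coefficients may have any sign. The result of [1] is the case of non-negative data with all these functions equal to zero.
2. Staircase functions give a non-dominated family of lifting functions (Theorem 2). This applies to $\tilde f$, and to its extension to arbitrary signs (Corollary 2), which answers the question of [1].
3. For non-negative data, and covers with a weight larger than the excess, exact lifting is sequence independent for all possible additional variables if and only if $\tilde f$ is exact. We characterize this by an explicit condition on the cover (Theorem 3).
4. For suitable sets, several steps per GUB give facets that are not liftings of any GFC inequality (Theorem 4).

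Section 2 fixes notation and reviews earlier work. Section 3 contains the lifting results, and Sect. 4 the new facets. Section 5 lists open questions. Two polyhedral proofs are deferred to the Appendix.

## 2 Definitions and basic polyhedral results

### 2.1 The problem

Let $G$ index the GUB constraints, with $|G|\ge2$, and let $M$ be the disjoint union of finite sets $M_g$, $g\in G$. We write $x(S)=\sum_{k\in S}x_k$ and $r^+=\max\{r,0\}$. Our set is

$$X=\Big\{(x,y)\in\{0,1\}^M\times[0,1]^M:\ \sum_{k\in M}(a_kx_k+m_ky_k)\le b,\ \ y\le x,\ \ x(M_g)\le1\ \ \forall g\in G\Big\}.\tag{1}$$

The $a_k$ have any sign. We may take $m_k\ge0$, since replacing $y_k$ by $x_k-y_k$ turns $(a_k,m_k)$ into $(a_k+m_k,-m_k)$. For $K\subseteq M$, let $X_K$ be the set obtained by fixing the variables outside $K$ at zero and deleting them.

We call both $k$ and $I_k=[a_k,a_k+m_k]$ a *segment*. A *state* of a GUB is either "off", with *load* $0$, or a choice $(x_k,y_k)=(1,t)$, with load $a_k+m_kt$.

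Fix lower bounds $\ell_g\le0$ on the loads, normally $\ell_g=\min(\{0\}\cup\{a_k:k\in M_g\})$. By *non-negative data* we mean $\ell=0$. The vector of loads lies in

$$Z=\{z\in\mathbb R^G: z\ge\ell,\ z(G)\le b\},$$

whose $g$-th projection is $W_g=[\ell_g,\ b-\ell(G\setminus g)]$. Throughout, we assume that $0\in W_g$ and that $I_k\subseteq W_g$ for $k\in M_g$. This excludes only states that occur in no feasible point.

### 2.2 Literature review

Flow cover inequalities are due to Padberg, Van Roy and Wolsey [12], and were generalized in [14]. Let $C\subseteq M$ contain at most one segment of each GUB, and let $C_U\subseteq C$. Put $\mu_k=m_k$ for $k\in C_U$ and $\mu_k=0$ otherwise. Suppose that the *weights* $\xi_k=a_k+\mu_k$ and the *excess* $\Gamma=\xi(C)-b$ are positive. The GFC inequality is

$$\sum_{k\in C}\big[\min\{\xi_k,\Gamma\}(1-x_k)+\mu_k(x_k-y_k)\big]\ge\Gamma.\tag{2}$$

For $S\subseteq C$, let $S^+=\{k\in S:\xi_k>\Gamma\}$ and $S^-=S\setminus S^+$. For $v\in\{0,1\}^G$, let $C_v$ be the part of $C$ in the GUBs with $v_g=1$. The function of [1] is given by

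$$\Gamma\tilde f(w,v)=\sum_{k\in C_v}\min\{\xi_k,\Gamma\}-\Gamma+\min_{T\subseteq C^+\setminus C_v}\big\{\Gamma|T|+(w+\Gamma-\xi(C_v)-\xi(T))^+\big\}.\tag{3}$$

For non-negative data, Corollary 1 of [1] lifts the segments of each GUB $g$ independently, using $\tilde f(\cdot,e_g)$. It is also noted there that $\tilde f$ is exact if $\mu_k\ge\Gamma$ for the two smallest weights.

Superadditive lifting originates with Wolsey [15], and was extended by Gu, Nemhauser and Savelsbergh [6] and by Atamtürk [3]. The superadditivity of a single staircase function, and the treatment of large outflows as further steps, are known from [5,11]; see also [10]. Staircases with several equal steps per integer variable appear in Atamtürk [2], whose approach Li et al. [9] recently carried over to nonlinear sets. For pure knapsack covers, other superadditive functions are given in [6,8,13].

Closest to [1] is the work of Zeng and Richard [17]. They obtained multidimensional superadditive functions, non-dominated under mild conditions, for pure 0–1 knapsacks with cardinality constraints. Zhao and de Farias [18] gave facets for a related piecewise linear knapsack set. Measuring the load of a GUB from its lower bound is an idea of Johnson and Padberg [7]. We have not found Lemma 1 or Theorem 1 in this literature.

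### 2.3 Polyhedral results

A *seed* is an inequality $\sum_{k\in K}(\alpha_kx_k+\beta_ky_k)\le\alpha_0$ valid for $X_K$. A *lifting* of it is an inequality valid for $X$ with the same right-hand side and the same coefficients on $K$.

For $w\in W_g$, the *exact lifting function* $f_g(w)$ is the least slack of the seed when GUB $g$ contributes nothing and the other GUBs, each off or in a segment of $K$, have total load at most $b-w$. It is $+\infty$ if there is no such choice. For $k\in M_g\setminus K$, a pair $(\alpha_k,\beta_k)$ is *valid alone*, that is, for $X_{K\cup\{k\}}$, exactly when

$$\alpha_k+\beta_kt\le f_g(a_k+m_kt)\qquad\forall t\in[0,1].\tag{4}$$

An *extension* of $X_K$ adds finitely many segments, each contained in the relevant $W_g$, to old or new GUBs. Old GUBs keep their bounds $\ell_g$, and new GUBs have $\ell_g=0$. All new GUBs have the same lifting function, and $*$ denotes one of them. The seed is *sequence independent* if, in every extension, pairs that are valid alone are also valid together.

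A family $\pi$ of functions $\pi_g:W_g\to\mathbb R$ is *valid* with right-hand side $\rho$ if $\sum_g\pi_g(z_g)\le\rho$ on $Z$. Put $\hat\pi_g=\pi_g-\pi_g(0)$ and $\hat\rho=\rho-\sum_g\pi_g(0)$. For $k\in M_g$, put

$$P_k=\{(\alpha,\beta):\ \alpha+\beta t\le\hat\pi_g(a_k+m_kt)\ \ \forall t\in[0,1]\}.$$

A seed is *compatible* with $\pi$ if $\alpha_0=\hat\rho$ and $(\alpha_k,\beta_k)\in P_k$ for $k\in K$. It *realizes* $\pi_h$ at $w$ if GUB $h$ has a state, off or in a segment of $K$, that has load at most $w$ and contributes $\hat\pi_h(w)$ to the left-hand side.

**Proposition 1** *Let $\pi$ be a valid family.*

*(a) If $(\alpha_k,\beta_k)\in P_k$ for all $k\in M$, then $\sum_k(\alpha_kx_k+\beta_ky_k)\le\hat\rho$ is valid for $X$.*

*(b) A compatible seed has $f_g\ge\hat\pi_g$ for all $g$.*

*(c) Suppose that a compatible seed has $f_g=\hat\pi_g$ on $I_k$ for all $g$ and all $k\in M_g\setminus K$. Then its liftings correspond exactly to the points of $\prod_{k\notin K}P_k$. If $\operatorname{conv}X_K$ is full-dimensional and the seed defines a facet of it, then a lifting defines a facet of $\operatorname{conv}X$ if and only if each lifted pair is a vertex of its $P_k$.*

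*Proof* A GUB $h$ with load $z_h$ contributes at most $\hat\pi_h(z_h)$, which gives (a). Any choice of states allowed in the definition of $f_g(w)$, together with $z_g=w$, gives a point $z\in Z$. Its slack is at least $\hat\rho-\sum_{h\ne g}\hat\pi_h(z_h)\ge\hat\pi_g(w)$, which gives (b). Part (c) is the usual correspondence between lifted facets and vertices [16]; the details are in the Appendix. □

## 3 Multidimensional lifting for SCKPGUB

We first build valid families from one function per GUB. We then specialize to staircases, and finally to GFC inequalities.

### 3.1 Valid lifting functions

Fix $\Gamma>0$. A *profile* of length $d\ge0$ is a non-decreasing function $c:[0,d]\to\mathbb R$ such that

- **(P1)** $c(r)=r$ for $0\le r\le\min\{\Gamma,d\}$;
- **(P2)** $c(\Gamma+u)+c(\Gamma+v)\le c(\Gamma+u+v)+\Gamma$ whenever $u,v\ge0$ and $\Gamma+u+v\le d$.

For $d\ge\Gamma$, this means that $c(\Gamma+u)=\Gamma+\psi(u)$, where $\psi$ is any non-negative superadditive function on $[0,d-\Gamma]$. Continuity is not required.

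**Lemma 1** *If $c_1,c_2$ are profiles of lengths $d_1,d_2$, then their infimal convolution*

$$c(r)=\inf\{c_1(r_1)+c_2(r_2):\ r_1+r_2=r,\ 0\le r_i\le d_i\}$$

*is a profile of length $d_1+d_2$.*

*Proof* Scaling down a split $r=r_1+r_2$ shows that $c$ is non-decreasing. If $r\le\Gamma$, every split has value $r$, so (P1) holds. For (P2), take any admissible split $\Gamma+u+v=r_1+r_2$. It suffices to show that

$$c(\Gamma+u)+c(\Gamma+v)\le c_1(r_1)+c_2(r_2)+\Gamma.\tag{5}$$

*Case 1: $r_1\le u$.* Then $r_2=\Gamma+(u-r_1)+v$, and

$$c(\Gamma+u)\le c_1(r_1)+c_2(\Gamma+u-r_1),\qquad c(\Gamma+v)\le c_2(\Gamma+v).$$

Adding these and applying (P2) to $c_2$ gives (5).

*Case 2: $r_2\le v$.* This is symmetric to Case 1.

*Case 3: $r_1>u$ and $r_2>v$.* Put $s_1=r_1-u$ and $s_2=r_2-v$. Then $s_1+s_2=\Gamma$ and $0<s_i\le d_i$, so $c_i(s_i)=s_i$. Since $\Gamma+u=r_1+s_2$ and $\Gamma+v=s_1+r_2$, we have

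$$c(\Gamma+u)\le c_1(r_1)+s_2,\qquad c(\Gamma+v)\le s_1+c_2(r_2).$$

Adding these gives (5). □

Now choose *reference loads* $\xi\in\mathbb R^G$ with $\xi\ge\ell$ and $\Gamma=\xi(G)-b>0$. For each $g$, choose a profile $c_g$ of length $\xi_g-\ell_g$. Let $c_S$ be the infimal convolution of the $c_g$ with $g\in S$. For $w\in W_g$, define

$$\pi_g(w)=\begin{cases}-c_g(\xi_g-w)&\text{if }w\le\xi_g,\\ c_{G\setminus g}(\Gamma+w-\xi_g)-\Gamma&\text{if }w>\xi_g.\end{cases}\tag{6}$$

The second line is well defined, because $c_{G\setminus g}$ has length $\Gamma+b-\ell(G\setminus g)-\xi_g$.

**Theorem 1** *For every such choice of reference loads and profiles:*

*(a) The family (6) is valid with right-hand side $-\Gamma$.*

*(b) Its values above the reference loads are the largest permitted by its values below them. That is, for $w\in W_g$ with $w>\xi_g$,*

$$\pi_g(w)=-\Gamma-\sup\Big\{\sum_{h\ne g}\pi_h(z_h):\ z\in Z,\ z_g=w,\ z_h\le\xi_h\ \ \forall h\ne g\Big\}.$$

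*Proof* (a) Let $z\in Z$, $A=\{g:z_g>\xi_g\}$ and $B=G\setminus A$. Put $u_g=z_g-\xi_g$ on $A$ and $r_g=\xi_g-z_g$ on $B$. The inequality $z(G)\le b$ reads $r(B)\ge\Gamma+u(A)$. In particular $B\neq\emptyset$, and by Lemma 1, $c_B$ is a profile. Therefore

$$\begin{aligned}\sum_{g\in B}c_g(r_g)\ \ge\ c_B(\Gamma+u(A))\ &\ge\ \Gamma+\sum_{g\in A}\big(c_B(\Gamma+u_g)-\Gamma\big)\\ &\ge\ \Gamma+\sum_{g\in A}\big(c_{G\setminus g}(\Gamma+u_g)-\Gamma\big).\end{aligned}$$

The first step uses monotonicity. The second uses (P2) repeatedly, or (P1) if $A=\emptyset$. The third uses $B\subseteq G\setminus g$ for $g\in A$. This proves (a).

(b) With $r_h=\xi_h-z_h$, the constraints of the supremum are $0\le r_h\le\xi_h-\ell_h$ and $r(G\setminus g)\ge\Gamma+w-\xi_g$. Since $c_{G\setminus g}$ is non-decreasing, the supremum is $-c_{G\setminus g}(\Gamma+w-\xi_g)$. □

**Corollary 1** *A seed compatible with (6) can be lifted by choosing each remaining pair in $P_k$, independently of the others. If the seed realizes every $\pi_h$ at all $w\in W_h$ with $w\le\xi_h$, then $f_g(w)=\hat\pi_g(w)$ for all $g$ and all $w\in W_g$ with $w>\xi_g$.*

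*Proof* The first claim follows from Theorem 1(a) and Proposition 1(a). For the second, replace each $z_h$ in Theorem 1(b) by a realizing state. This gives $f_g(w)\le\hat\pi_g(w)$, and Proposition 1(b) gives the reverse inequality. □

*Remark 1* As a condition on the individual functions, (P2) cannot be weakened. Take three GUBs with $\ell=0$, $\xi=(d,0,0)$ and $b=d-\Gamma\ge0$. Let $c_1$ be non-decreasing and satisfy (P1). Then validity of (6) at the point $(b-u-v,u,v)$ is precisely (P2).

### 3.2 Non-dominated staircase functions

For a *block* of size $d>0$, the function $\min\{r,\Gamma\}$ on $[0,d]$ is a profile. For a finite list $D$ of blocks, let $\kappa_D$ be the infimal convolution of these functions. It is a profile by Lemma 1, of length zero if $D$ is empty.

**Proposition 2** *Let $D$ have sizes $d_1\ge\dots\ge d_n$, and let $\Lambda_t=d_1+\dots+d_t$. For $0\le t<n$ and $\Lambda_t\le R\le\Lambda_{t+1}$,*

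$$\kappa_D(R)=\min_{0\le i\le n}\{\Gamma i+(R-\Lambda_i)^+\}=\sum_{j\le t}\min\{d_j,\Gamma\}+\min\{R-\Lambda_t,\Gamma\}.\tag{7}$$

*The infimum is attained by the greedy split, which fills the blocks in this order.*

*Proof* A split $r$ of $R$ has value

$$\sum_j\min\{r_j,\Gamma\}=\min_{T\subseteq\{1,\dots,n\}}\{\Gamma|T|+R-r(T)\}.$$

We always have $r(T)\le\min\{R,\Lambda_{|T|}\}$. Equality holds for the greedy split and $T=\{1,\dots,i\}$. Hence the greedy split is optimal, and its value equals both expressions in (7). □

We call (6) a *staircase family* if $c_g=\kappa_{D_g}$ for every $g$, where the blocks of $D_g$ have total size $\xi_g-\ell_g$. Each $c_S$ is then given by (7), applied to the blocks of all the GUBs in $S$. A new GUB receives reference load $0$ and no blocks. Adding it changes neither the other functions nor $\hat\rho$.

**Theorem 2** *Let $\pi$ be a staircase family.*

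*(a) For every $g$ and $w\in W_g$, there is $z\in Z$ with $z_g=w$ and $\sum_h\pi_h(z_h)=-\Gamma$. Hence $\pi$ is non-dominated: a valid family $\pi'\ge\pi$ with right-hand side $-\Gamma$ equals $\pi$.*

*(b) A seed compatible with $\pi$ is sequence independent if and only if $f_g=\hat\pi_g$ on $W_g$ for all $g\in G\cup\{*\}$.*

*(c) The conditions in (b) hold if the compatible seed realizes each $\pi_h$, $h\in G$, at every point of $W_h$.*

*Proof* (a) Suppose that $R$ is split greedily among the blocks of the GUBs in $S$, and let $r_j$ be the share of GUB $j$. Then $\sum_{j\in S}c_j(r_j)$ is at least $c_S(R)$ and at most the value of the split. By Proposition 2, it equals $c_S(R)$.

*Case 1: $w\ge\xi_g-\Gamma$.* Let $R=\Gamma+w-\xi_g$. Then $\pi_g(w)=c_{G\setminus g}(R)-\Gamma$, by definition if $w>\xi_g$ and by (P1) otherwise. Split $R$ greedily over $G\setminus g$, and put $z_j=\xi_j-r_j$ for $j\ne g$ and $z_g=w$.

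*Case 2: $w<\xi_g-\Gamma$.* Choose $h\ne g$, and split $R$ greedily over $G\setminus h$. As $R$ grows, the share $r_g$ moves continuously from $0$ to $\xi_g-\ell_g$. Choose $R$ with $r_g=\xi_g-w$, so that $R>\Gamma$. Put $z_j=\xi_j-r_j$ for $j\ne h$ and $z_h=\xi_h+R-\Gamma$. Then $\pi_h(z_h)=c_{G\setminus h}(R)-\Gamma$.

In both cases $z\ge\ell$, $z(G)=b$ and $\sum_j\pi_j(z_j)=-\Gamma$.

(b) Suppose the equalities hold. By (4), in any extension a pair that is valid alone lies in $P_k$. Theorem 1 and Proposition 1(a), applied to the extension, show that such pairs are valid together.

Otherwise, Proposition 1(b) gives $f_g(w)\ge\hat\pi_g(w)+\varepsilon$ for some $g$, $w$ and $\varepsilon>0$. Add $*$ to $G$, and take $z$ as in (a). Add to each GUB $h$ the one-point segment $\{z_h\}$. Give it the pair $(\hat\pi_h(z_h),0)$ if $h\ne g$, and $(\hat\pi_g(w)+\varepsilon,0)$ if $h=g$. Each pair is valid alone. The point that uses all the new segments is feasible and has left-hand side $\hat\rho+\varepsilon$, so the pairs are not valid together.

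(c) Take $z$ as in (a), adding $*$ to $G$ only if $g=*$. Replacing each $z_h$, $h\ne g$, by a realizing state shows that $f_g(w)\le\hat\pi_g(w)$. Proposition 1(b) gives equality. □

We now return to GFC inequalities. Put $\xi_g=\xi_k$ if $k\in C\cap M_g$, and $\xi_g=0$ if $C\cap M_g=\emptyset$. For $S\subseteq C$, write $\kappa_S$ for the function (7) of the blocks $\xi_k$, $k\in S$.

**Corollary 2** *Give each GUB one block of size $\xi_g-\ell_g$, or none if this size is zero. For coefficients of any sign, (2) is compatible with the resulting non-dominated family $\pi$. Hence all remaining pairs can be chosen independently in the sets $P_k$. If $\ell=0$, then for $w\in[0,b]$,*

$$\hat\pi_g(w)=\min\{\xi_g,\Gamma\}-\Gamma+\kappa_{C\setminus M_g}\big((\Gamma+w-\xi_g)^+\big)=\Gamma\tilde f(w,e_g).\tag{8}$$

*Proof* Written as a seed, (2) has pairs $(\min\{\xi_k,\Gamma\}-\mu_k,\ \mu_k)$. Its right-hand side is $\sum_{k\in C}\min\{\xi_k,\Gamma\}-\Gamma=\hat\rho$. For $w\le\xi_g$ we have

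$$\hat\pi_g(w)=\min\{\xi_g,\Gamma\}-\min\{\xi_g-w,\Gamma\},$$

and for $w\ge\xi_g$ we have $\hat\pi_g(w)\ge\min\{\xi_g,\Gamma\}$. The first formula shows that the pair lies in $P_k$ when $k\in C_U$, and the second does so when $k\in C\setminus C_U$.

The first equality in (8) follows from (6) and (P1). The second follows from (3) and (7), since blocks of size at most $\Gamma$ never lower the minimum in (7). □

*Remark 2* Formula (3) cannot simply be used with negative loads. Let $b=5$, and let $C=C_U$ consist of two segments $[0,3]$, so that $\Gamma=1$. Let two further GUBs contain the segments $\{3\}$ and $\{-5\}$. Formula (3) gives their binary variables the coefficients $1$ and $-1$. This cuts off the feasible point with loads $(3,3,3,-5)$. Corollary 2 gives the coefficients $0$ and $-1$.

*Remark 3* Theorem 2 of [1] states that $\tilde f$ is superadditive on all of $[0,\infty)\times\{0,1\}^G$. In that generality the statement fails. For three weights equal to $3$ and $b=8$,

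$$\tilde f(1,e_1+e_2)=\tilde f(4,0)=\tilde f(5,e_1+e_2)=1.$$

The lifted inequalities of [1] are nevertheless valid, by Corollary 2, whose proof does not use that statement.

Non-domination concerns the family as a whole. If the GUBs of the cover contain no other segments, the function used for the remaining GUBs can sometimes be increased, as happens for pure covers [6].

### 3.3 When the lifting of a generalized flow cover is exact

Call $S\subseteq C$ *full* if it satisfies the following two conditions.

- **(F1)** When $S^-$ is listed by non-decreasing $a_k$, each $a_k$ is at most the total weight of the segments listed before $k$.
- **(F2)** Either $S^+=\emptyset$, or some $k$ of minimum weight in $S^+$ satisfies $\mu_k+\xi(S^-)\ge\Gamma$.

Condition (F1) is an interval version of Brown's criterion for complete sequences [4]. If $C^+=\emptyset$, then (2) follows from the knapsack constraint and $y\ge0$, so we leave this case aside.

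**Theorem 3** *Let $\ell=0$ and $C^+\ne\emptyset$. The following are equivalent.*

*(i) The GFC inequality (2) is sequence independent.*

*(ii) $f_g(w)=\Gamma\tilde f(w,e_g)$ for all $w\in[0,b]$ and all $g\in G\cup\{*\}$.*

*(iii) $C\setminus\{k\}$ is full for every $k\in C$.*

*Condition (iii) can be tested with $O(|C|^2)$ arithmetic operations.*

*Proof* Theorem 2(b) and Corollary 2 give (i)⇔(ii). After one sort, each set in (iii) is tested in linear time. It remains to prove (ii)⇔(iii).

Say that a segment $k\in C$ *releases* $\xi_k$ minus its load, and *costs* its term in (2). For $k\notin C_U$ we may take $y_k=0$, since $y_k$ only adds load and does not occur in (2). A segment that is on then releases any amount in $[0,\mu_k]$, at a cost equal to that amount. A segment that is off releases $\xi_k$ at cost $\min\{\xi_k,\Gamma\}$.

Define the Minkowski sum

$$\Sigma(S)=[0,\mu(S^+)]+\sum_{k\in S^-}\big([0,\mu_k]\cup\{\xi_k\}\big).$$

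The least cost at which $S$ releases at least $R$ is

$$F_S(R)=\min\{\Gamma|T|+\sigma:\ T\subseteq S^+,\ \sigma\in\Sigma(S\setminus T),\ \xi(T)+\sigma\ge R\}.$$

It vanishes for $R\le0$, and

$$f_g(w)=\min\{\xi_g,\Gamma\}-\Gamma+F_{C\setminus M_g}(\Gamma+w-\xi_g).$$

By (8), statement (ii) therefore means that

$$F_S=\kappa_S\ \text{ on }\ [(\Gamma-\xi_g)^+,\ \xi(S)]\quad\text{for }S=C\setminus M_g\text{ and all }g\in G\cup\{*\}.\tag{9}$$

For a given $S$, let $p=|S^+|$, and let $\Lambda_t$ be the sum of its $t$ largest weights. By (7), $F_S\ge\kappa_S$ on $[0,\xi(S)]$, and

$$\kappa_S(\Lambda_t+s)=\begin{cases}\Gamma t+\min\{s,\Gamma\}&\text{if }t<p,\ 0\le s\le\Lambda_{t+1}-\Lambda_t,\\ \Gamma p+s&\text{if }t=p,\ 0\le s\le\xi(S^-).\end{cases}\tag{10}$$

*Step 1: (F1) holds if and only if $\Sigma(S^-)=[0,\xi(S^-)]$.* The reflected set $\xi(S^-)-\Sigma(S^-)$ is $\sum_{k\in S^-}(\{0\}\cup[a_k,\xi_k])$. Let $E$ be the total weight listed before $k$. If $a_k\le E$, then

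$$[0,E]+(\{0\}\cup[a_k,\xi_k])=[0,E+\xi_k].$$

So (F1) gives the whole interval, by induction. If instead $a_k>E$ for some $k$, the reflected set misses $(E,a_k)$. Indeed, the earlier segments give at most $E$, and using $k$ or a later segment gives at least $a_k$.

*Step 2: if $S$ is full, then $F_S=\kappa_S$ on $[0,\xi(S)]$.* List $S^+$ by non-increasing weight, with the segment of (F2) last. Let $T_t$ consist of its first $t$ elements. Write $R=\Lambda_t+s$ as in (10).

If $t<p$ and $s\ge\Gamma$, take $T=T_{t+1}$ and $\sigma=0$. Otherwise take $T=T_t$ and $\sigma=s$. For $t=p$, this is allowed by Step 1. For $t<p$, it is allowed because Step 1 and (F2) give $[0,\Gamma]\subseteq\Sigma(S\setminus T_t)$. In each case the cost equals (10).

*Step 3: (iii) implies (9).* By Step 2, it suffices to show that $C$ is also full. Deleting an element of $C^+$ shows that $C$ satisfies (F1).

If $C^-\ne\emptyset$, delete an element of $C^-$. Then (F2) for the remaining set implies (F2) for $C$. If $C^-=\emptyset$, note that $|C|\ge2$, since $\xi_k\le b<\xi(C)$ for $k\in C$. Deleting an element of maximum weight then leaves the minimum weight unchanged, and again gives (F2) for $C$.

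*Step 4: (9) implies (iii).* Let $S=C\setminus\{k\}$. Suppose that $F_S(R)=\kappa_S(R)$ at $R=\Lambda_t+s$, where either $t<p$ and $0<s<\Gamma$, or $t=p$ and $0\le s\le\xi(S^-)$. An optimal pair $(T,\sigma)$ satisfies

$$\Gamma|T|+\sigma=\Gamma t+s,\qquad \xi(T)+\sigma\ge\Lambda_t+s.$$

Subtracting gives $\xi(T)-\Gamma|T|\ge\Lambda_t-\Gamma t$. Since $\xi(T)\le\Lambda_{|T|}$, and $\Lambda_i-\Gamma i$ is strictly increasing for $0\le i\le p$, we get $|T|\ge t$. Also $|T|\le t$, because $t=p$ or $s<\Gamma$. Hence

$$|T|=t,\qquad\xi(T)=\Lambda_t,\qquad s=\sigma\in\Sigma(S\setminus T).\tag{11}$$

First take $t=p$. All the corresponding values of $R$ lie in the interval of (9). Indeed, if $p\ge1$ then $R>\Gamma$, and if $p=0$ then $k\in C^+$ and the interval starts at $0$. Thus (11) gives $\Sigma(S^-)=[0,\xi(S^-)]$, which is (F1).

Next suppose that $p\ge1$, and take $t=p-1$. Since $\xi_k>0$, the value $R$ lies in the interval of (9) for all $s<\Gamma$ close to $\Gamma$. By (11), the single element $j$ of $S^+\setminus T$ has minimum weight in $S^+$, and $s\le\mu_j+\xi(S^-)$. There are finitely many choices of $j$, so letting $s$ tend to $\Gamma$ gives (F2). □

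If the weights are distinct and all exceed $\Gamma$, then (iii) is the sufficient condition of [1], which is therefore necessary in this case.

In general (iii) admits more covers. For example, let $b=17$, and let $C=C_U$ have

$$(a_k,m_k)=(0,1),\ (0,1),\ (1,1),\ (5,3),\ (6,3).$$

Then $\Gamma=4$ and (iii) holds, although every $m_k$ is smaller than $\Gamma$. Whenever (iii) holds, Proposition 1(c) describes all liftings of (2).

*Remark 4* Exactness is easy to test, even though $f_g$ is NP-hard to evaluate in general. Given positive integers $p_1,\dots,p_n$ with sum $P$, let $b=P+1$. Let the cover consist of the segment $[0,P+1]$, placed in $C_U$ and in GUB 1, and of the one-point segments $\{p_j\}$. Then $\Gamma=P$. For $0\le B\le P$, the value $f_1(B+1)$ is the least subset sum of the $p_j$ that is at least $B$.

### 3.4 Algorithmic separation

Consider a staircase family with $N$ blocks in total. By (7), each $\hat\pi_g$ is continuous and piecewise linear, with at most $2N$ pieces.

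If $m_k>0$, the vertices of $P_k$ correspond to the edges of the lower convex envelope of $\hat\pi_g$ on $I_k$. If $m_k=0$, the only vertex is $(\hat\pi_g(a_k),0)$. Given a fractional point with $0\le y^*\le x^*$, we follow [1] and choose for each $k$ a vertex maximizing $\alpha x_k^*+\beta y_k^*$. For a fixed family, this finds a most violated inequality of Proposition 1(a) in $O(N\log N+N(|M|+|G|))$ operations.

## 4 New facets

Corollary 2 uses at most one block per GUB. We now show that several blocks give further facets.

Let $\Gamma>0$, $N\ge3$ and $d_1\ge\dots\ge d_N>\Gamma$. Give each block an *owner* in $G$, so that any three consecutive blocks have three different owners. A cyclic assignment does this whenever $|G|\ge3$. Put $b=\sum_jd_j-\Gamma$ and $\ell=0$.

For each $g$, list first its own blocks by decreasing index, and then the other blocks by increasing index. Let $Q_{gi}$ be the sum of the first $i$ blocks in this list. Let $K$ consist of the segments

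$$I_{gi}=[Q_{gi}-\Gamma,\ Q_{gi}],\qquad g\in G,\quad 1\le i\le N-1,$$

where $I_{gi}$ belongs to GUB $g$. All these segments lie in $[0,b]$.

**Theorem 4** *For these data, consider the inequality*

$$\sum_{g\in G}\sum_{i=1}^{N-1}\big((i-1)x_{gi}+y_{gi}\big)\le N-1.\tag{12}$$

*(a) It defines a facet of the full-dimensional polytope $\operatorname{conv}X_K$.*

*(b) It is sequence independent. In every extension, Proposition 1(c) describes all its facet-defining liftings.*

*(c) If $N>|G|$, no positive multiple of it is a lifting of a GFC inequality (2) with $C\subseteq K$.*

*Proof* Take the staircase family in which $D_g$ consists of the blocks owned by $g$, and $\xi_g$ is their total size. By (6) and (7), $\hat\pi_g$ has slope one on the segments $I_{gi}$ and slope zero elsewhere in $[0,b]$. Moreover, $\hat\rho=(N-1)\Gamma$. Thus (12), multiplied by $\Gamma$, is valid and compatible with $\pi$.

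It also realizes each $\pi_g$ at every $w\in[0,b]$, by the state with the largest load not exceeding $w$. Given (a), part (b) now follows from Theorem 2(c). Parts (a) and (c) are proved in the Appendix. □

For example, take $\Gamma=1$ and blocks $7,6,5,4$ with owners $1,2,3,1$. Then $b=21$, and the segments are as follows.

| GUB | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|
| 1 | $[3,4]$ | $[10,11]$ | $[16,17]$ |
| 2 | $[5,6]$ | $[12,13]$ | $[17,18]$ |
| 3 | $[4,5]$ | $[11,12]$ | $[17,18]$ |

The inequality $\sum_{g=1}^3(y_{g1}+x_{g2}+y_{g2}+2x_{g3}+y_{g3})\le3$ defines a facet. It cannot be obtained from an inequality (2) by lifting the variables fixed at zero, whether sequentially or simultaneously.

## 5 Final comments

Lemma 1 reduces the validity of a multidimensional lifting to one superadditivity condition per GUB. This extends the result of [1] to arbitrary signs and to a much larger class of seeds. For staircase families, non-domination shows that a compatible seed is sequence independent precisely when the staircase functions are exact. For GFC inequalities with non-negative data and $C^+\neq\emptyset$, this becomes the explicit test of Theorem 3.

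We have not carried out computational experiments. Some questions remain.

- Theorem 3 quantifies over all extensions, so a cover that fails the test may still lift exactly in a particular instance. What is the complexity of the test when the lifted segments must lie below given bounds?
- How should the reference loads and blocks be chosen from a fractional point?
- Which profiles other than staircases give non-dominated families?

## Appendix: Extended proofs

### Proof of Proposition 1(c)

Each pair of a lifting is valid alone, so it lies in $P_k$ by (4). The converse is part (a).

Thus $P_k$ is the set of pairs valid for the polytope $\operatorname{conv}X_{K\cup\{k\}}$. It is a polyhedron, with one inequality for each vertex of that polytope having $x_k=1$. Since $f_g$ is finite on $I_k$, the polytope has points with $(x_k,y_k)=(1,0)$ and with $(x_k,y_k)=(1,1)$. Hence $\operatorname{conv}X$ is full-dimensional whenever $\operatorname{conv}X_K$ is.

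Suppose that each lifted pair is a vertex of its $P_k$. Then for each $k\notin K$ there are two tight points of $X_{K\cup\{k\}}$ with $x_k=1$ and different values of $y_k$. Together with $2|K|$ affinely independent tight points of $X_K$, these give $2|M|$ affinely independent tight points. So the lifting defines a facet.

Suppose instead that some pair is not a vertex. Then the lifting is the average of two distinct liftings. They are not proportional, since they share the same non-zero coefficients on $K$. So the lifting does not define a facet. □

### Proof of Theorem 4(a)

The origin and the points $(e_k,0)$ and $(e_k,e_k)$, $k\in K$, are feasible. So $\operatorname{conv}X_K$ is full-dimensional.

Suppose that $\sum_{g,i}(\alpha_{gi}x_{gi}+\beta_{gi}y_{gi})=\alpha_0$ holds at every point of $X_K$ that is tight for (12). We show that this equation is a multiple of (12) at equality. Put $V_g(i)=\alpha_{gi}+\beta_{gi}$, and $V_g(0)=Q_{g0}=0$. Say that GUB $g$ is at *level* $i\ge1$ if $x_{gi}=y_{gi}=1$, and at level $0$ if it is off.

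Call $\nu\in\{0,\dots,N-1\}^G$ *critical* if $\nu(G)=N$ and $\sum_gQ_{g\nu_g}=b+\Gamma$. Start from the levels of a critical $\nu$, and take $g$ with $\nu_g\ge1$. Setting $y_{g\nu_g}=0$ gives a feasible tight point. So does lowering $g$ by one level, because every block exceeds $\Gamma$. Hence

$$\beta_{g\nu_g}=V_g(\nu_g)-V_g(\nu_g-1)=\lambda(\nu),\qquad\text{where }\lambda(\nu)=\sum_hV_h(\nu_h)-\alpha_0.\tag{13}$$

In particular, two critical vectors that agree in a positive coordinate have the same value of $\lambda$.

Let $N_g$ be the number of blocks owned by $g$, so that $N_g\le N-2$. Fix $h\in G$ and $0\le j\le N-1-N_h$. Transfer to $h$ the first $j$ blocks, by index, that it does not own. Let $\nu^{h,j}_g$ be the number of blocks that GUB $g$ then holds. Each GUB holds an initial part of its list, so $\nu^{h,j}$ is critical.

Among the blocks not owned by $h$, two successive ones have indices differing by at most two. They therefore have different owners. For $j\ge1$, the $(j+1)$-th of these blocks exists, and its owner has the same positive coordinate in $\nu^{h,j-1}$ and $\nu^{h,j}$. Since $\nu^{h,0}$ does not depend on $h$, all the vectors $\nu^{h,j}$ have a common value $\lambda$.

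For every $g$, each level $1\le i\le N-1$ occurs as the $g$-th coordinate of one of these vectors. If $i\ge N_g$, take $h=g$. Otherwise take $h\ne g$. As $j$ grows, $\nu_g^{h,j}$ falls from $N_g$ to at most one, in steps of at most one.

By (13), $\beta_{gi}=\lambda$ and $V_g(i)=i\lambda$ for all $g$ and $i$. Thus $\alpha_{gi}=(i-1)\lambda$ and $\alpha_0=(N-1)\lambda$, as required. □

### Proof of Theorem 4(c)

Suppose that a positive multiple of (12) is a lifting of a GFC inequality with cover $C=\{(g,\nu_g):g\in H\}$ and excess $\Gamma'$. Comparing the coefficients of $y$ shows that $C_U=C$ and that the multiplier is $\Gamma$. The weights are therefore $Q_{g\nu_g}$.

Comparing the sums of the coefficients of $x_k$ and $y_k$ gives

$$\min\{Q_{g\nu_g},\Gamma'\}=\Gamma\nu_g\qquad\forall g\in H.$$

Since $Q_{g\nu_g}>\Gamma\nu_g$, all the $\nu_g$ have a common value $q$, and $\Gamma'=q\Gamma$. Comparing right-hand sides gives $(|H|-1)q=N-1$. If $q=1$, then $N=|H|\le|G|$, contrary to the assumption.

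Now let $q\ge2$. Put one GUB $g\in H$ at level $1$, the rest of $H$ at level $q$, and all other GUBs off. The left-hand side of (12) is $(|H|-1)q+1=N$. The total load is

$$b+q\Gamma-(Q_{gq}-Q_{g1})<b+\Gamma.$$

Lowering $y_{g1}$ by a suitable amount less than one gives a feasible point that violates (12). This contradicts its validity. □

## References

1. Angulo, A., Espinoza, D., Palma, R.: Sequence independent lifting for mixed knapsack problems with GUB constraints. Math. Program. **154**, 55–80 (2015)
2. Atamtürk, A.: On the facets of the mixed-integer knapsack polyhedron. Math. Program. **98**, 145–175 (2003)
3. Atamtürk, A.: Sequence independent lifting for mixed-integer programming. Oper. Res. **52**, 487–490 (2004)
4. Brown, J.L.: Note on complete sequences of integers. Am. Math. Mon. **68**, 557–560 (1961)
5. Gu, Z., Nemhauser, G.L., Savelsbergh, M.W.P.: Lifted flow cover inequalities for mixed 0–1 integer programs. Math. Program. **85**, 439–467 (1999)
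6. Gu, Z., Nemhauser, G.L., Savelsbergh, M.W.P.: Sequence independent lifting in mixed integer programming. J. Comb. Optim. **4**, 109–129 (2000)
7. Johnson, E.L., Padberg, M.W.: A note on the knapsack problem with special ordered sets. Oper. Res. Lett. **1**, 18–22 (1981)
8. Letchford, A.N., Souli, G.: On lifted cover inequalities: a new lifting procedure with unusual properties. Oper. Res. Lett. **47**, 83–87 (2019)
9. Li, K., Wang, Y.-R., Chen, W.-K., Dai, Y.-H.: On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358 (2026)
10. Louveaux, Q., Wolsey, L.A.: Lifting, superadditivity, mixed integer rounding and single node flow sets revisited. Ann. Oper. Res. **153**, 47–77 (2007)
11. Marchand, H., Wolsey, L.A.: The 0–1 knapsack problem with a single continuous variable. Math. Program. **85**, 15–33 (1999)
12. Padberg, M.W., Van Roy, T.J., Wolsey, L.A.: Valid linear inequalities for fixed charge problems. Oper. Res. **33**, 842–861 (1985)
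13. Prasad, S., Vitercik, E., Balcan, M.-F., Sandholm, T.: New sequence-independent lifting techniques for cover inequalities and when they induce facets. In: Proceedings of IJCAI (2025). See also arXiv:2401.13773
14. Van Roy, T.J., Wolsey, L.A.: Valid inequalities for mixed 0–1 programs. Discrete Appl. Math. **14**, 199–213 (1986)
15. Wolsey, L.A.: Valid inequalities and superadditivity for 0–1 integer programs. Math. Oper. Res. **2**, 66–77 (1977)
16. Zemel, E.: Lifting the facets of zero-one polytopes. Math. Program. **15**, 268–277 (1978)
17. Zeng, B., Richard, J.-P.P.: A polyhedral study on 0–1 knapsack problems with disjoint cardinality constraints: strong valid inequalities by sequence-independent lifting. Discrete Optim. **8**, 259–276 (2011)
18. Zhao, M., de Farias, I.R.: The piecewise linear optimization polytope: new inequalities and intersection with semi-continuous constraints. Math. Program. **141**, 217–255 (2013)
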